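# Determinantal subsampling attains the Gaussian phase transition in compressed sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many rows of a given unitary matrix are needed to recover a sparse signal whose $i$-th entry is non-zero with a known probability $p_i$, and which rows should be taken? Adapted variable density sampling gives a sufficient number with logarithmic losses. We determine the leading term when the sparsity is proportional to the dimension $K$. For every unitary matrix that is incoherent on average, including Fourier–Haar matrices, $\sum_i\psi(p_i)+\varepsilon K$ rows suffice for exact recovery by weighted $\ell_1$-minimisation. Here $\psi$ is the Donoho–Tanner function, so this is the number of measurements used by a Gaussian matrix with optimal weights. All but $o(K)$ of the rows come from an explicit determinantal point process, whose correlations cannot in general be dropped. For a typical unitary matrix, no choice of rows and weights does better.

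## 1 Compressed sensing

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A_0\in\mathbb F^{K\times K}$ be unitary with rows $a_k$. We select a set $J$ of $m$ rows, collect them in a matrix $A$, and reconstruct a sparse signal $x$ by solving

$$\min_{x'}\ \sum_i\omega_i|x'_i|\quad\text{subject to}\quad Ax'=Ax, \tag{1}$$

with weights $\omega_i>0$. If all entries of $A_0$ are of order $K^{-1/2}$, then $O(S\log K)$ uniformly chosen rows recover an $S$-sparse signal [4]. Matrices arising in imaging have some large entries, and the relevant quantity becomes the total coherence

$$\Lambda=\sum_k\|a_k\|_\infty^2 .$$

Variable density sampling needs $S\Lambda$ rows up to logarithms [15, 21]. A good density should also depend on where the non-zero entries lie [1, 3].

Ruetz [23] described this dependence by a random support with weights $p_i$, where $\sum_ip_i=S$. He showed that

$$m\gtrsim(S+\Lambda)\log^3K \tag{2}$$

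independent draws from the density $\pi_k\propto\max\{a_kD_pa_k^*,\|a_k\|_\infty^2\}$ suffice. This density optimises a sufficient condition, which leaves open what an optimal design achieves. Moreover, (2) exceeds $K$ when $S$ is a fixed fraction of $K$.

For Gaussian matrices the answer is known. Recovery has a sharp threshold [2, 10], and prior information lowers it through the weights [14, 19]. The weights of Díaz, Junca, Rincón and Velasco [9] give the count $\sum_i\psi(p_i)$, with $\psi$ defined in (3) below.

For structured matrices, the results without logarithms that we know of concern identically distributed coordinates. The Gaussian threshold was observed numerically in [20]. Dudeja, Sen and Lu [11] proved universality for strongly convex estimators. Chen et al. [6] obtained exact recovery at a small linear sparsity for entries of order $K^{-1/2}$. The recent preprint [26] gives a criterion for the Gaussian threshold with uniformly distributed supports. For variable density Fourier–wavelet sampling, a Gaussian description of message passing was found empirically in [18].

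## 2 Contribution

We show that the Gaussian count is attained by subsampling any unitary matrix with $\Lambda\le K/\log^{52}K$, for any profile $p$ bounded away from one.

The design starts from an observation about [23]. The numbers $a_kD_pa_k^*$ form the diagonal of $A_0D_pA_0^*$, which is the kernel of a determinantal point process. We replace $p$ by $\psi(p)$ and sample with the whole kernel instead of its diagonal. The central fact, Lemma 4, is that after an explicit column scaling the projector onto the sampled rows is almost diagonal, with the prescribed diagonal. This holds however $A_0$ mixes the coordinates.

Section 3 fixes the setting and Section 4 states the theorems. Section 5 treats special cases, including one where independent sampling fails. The proofs are in the appendices.

## 3 Notation and setting

We write $D_v$ for the diagonal matrix with diagonal $v$, and $\mathbb I$ for the identity. The operator and Frobenius norms are $\|M\|$ and $\|M\|_F$, and $\|M\|_4^4=\sum_{i,j}|M_{ij}|^4$. Scalar operations and inequalities act entrywise on vectors. Let $V_J=\operatorname{span}\{a_k^*:k\in J\}$, so that $\ker A=V_J^\perp$. Asymptotic statements refer to arbitrary sequences of instances with $K\to\infty$, and are therefore uniform over instances.

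Let $d=\dim_{\mathbb R}\mathbb F$, and let $Z$ be standard Gaussian in $\mathbb R^d\cong\mathbb F$. For $0<p<1$ put

$$\psi(p)=\frac1d\min_{\lambda\ge0}\Big\{p(d+\lambda^2)+(1-p)\,\mathbb E(|Z|-\lambda)_+^2\Big\}. \tag{3}$$

The minimiser $\lambda(p)$ is positive and continuous in $p$, and it solves

$$p\lambda=(1-p)\,\mathbb E(|Z|-\lambda)_+ . \tag{4}$$

The function $\psi$ extends to a concave increasing homeomorphism of $[0,1]$.

**Definition (Signal model).** The support $I$ contains each $i$ independently with probability $p_i$. The pattern $s=\operatorname{sign}(x)$ vanishes off $I$. On $I$ its entries are independent and uniform on the unit sphere of $\mathbb F$. The non-zero magnitudes are arbitrary. If $S=\sum_ip_i$ is an integer, we also allow the rejective model of [23], obtained by conditioning on $|I|=S$.

We say that (1) *recovers* $x$ if $x$ is its unique solution.

**Definition (Determinantal sampling).** Given $q\in(0,1)^K$, draw a set $I'$ containing each $i$ independently with probability $q_i$. Then draw a set $J_0$ of $|I'|$ rows with probability $|\det(A_0)_{J_0,I'}|^2$.

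This is the determinantal process with kernel $A_0D_qA_0^*$, and it can be sampled by successive projections [13]. In particular $\mathbb P(k\in J_0)=a_kD_qa_k^*$. With $w=q/(1-q)$, the Cauchy–Binet formula gives

$$\mathbb P(J_0=J)\propto\det\big((A_0D_wA_0^*)_{J,J}\big). \tag{5}$$

## 4 Main result

**Theorem 1.** Fix $0<\varepsilon<1$ and $0<\delta\le\varepsilon/2$. Let $A_0$ be unitary with $\Lambda\le K/\log^{52}K$, and let $p\in[0,1-\varepsilon]^K$. Set

$$q_i=\psi(p_i+\delta),\qquad \omega_i=\lambda(p_i+\delta),$$

and draw $J_0$ by determinantal sampling with parameter $q$. With probability $1-o(1)$, the set $J_0$ can be enlarged by $o(K)$ rows to a set $J$, not depending on the signal, such that

$$|J|=\sum_i\psi(p_i+\delta)+o(K)$$

and (1) recovers the signal with probability at least $1-K^{-10}$.

The added rows are of three kinds: rows with a large entry, uniformly random rows, and rows on which the residual of an explicit convex program has a large mean square. The exponent 52 has not been optimised.

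**Corollary 2.** For such $A_0$ and $p$, and $K\ge K_0(\varepsilon)$, recovery with probability at least $1-K^{-10}$ is possible from $m\le\sum_i\psi(p_i)+\varepsilon K$ rows.

*Proof.* The function $\psi$ is uniformly continuous, so it suffices to take $\delta$ small. ∎

The leading term cannot be lowered, even by choosing the rows and weights with full knowledge of $A_0$ and $p$.

**Theorem 3.** Fix $\varepsilon>0$, let $p\in[\varepsilon,1-\varepsilon]^K$, and let $A_0$ be Haar distributed. With probability $1-o(1)$ we have $\Lambda=O(\log K)$ and

$$\sup_{J,\omega}\ \mathbb P\big(\text{(1) recovers }x\ \big|\ A_0\big)=o(1),$$

where the supremum is over all positive weights and all $J$ with $|J|\le\sum_i\psi(p_i)-\varepsilon K$.

## 5 Special cases

### 5.1 Uniformly distributed supports

For constant $p$ the kernel is a multiple of $\mathbb I$. The rows of $J_0$ are then independent, the weights are equal, and Theorem 1 gives the Donoho–Tanner count. In view of [26], we claim no novelty for this case.

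### 5.2 Sparsity in levels

The two-dimensional Fourier–Haar matrix has $\Lambda=O(\log K)$ [15]. Suppose that level $\ell$ has $K_\ell$ coefficients, each active with probability $S_\ell/K_\ell\le1-\varepsilon$. Corollary 2 gives

$$m\le\sum_\ell K_\ell\,\psi(S_\ell/K_\ell)+\varepsilon K .$$

This is the cost of measuring each level separately with its own Gaussian matrix. The overlap of the levels in frequency produces interference terms in [1, 23], but costs nothing here to leading order.

### 5.3 Independent sampling can fail

Let $A_0$ be the real Walsh–Hadamard matrix. Take $p_i=0.9$ for $i\le K/2$ and $p_i=0$ otherwise. Since $\psi(0.9)<1$, Theorem 1 with small $\delta$ uses fewer than $K/2$ rows.

Rows $k$ and $k+K/2$ agree on the first $K/2$ columns. Real recovery requires the active columns of $A$ to be independent, so $J$ must meet a fraction $0.9-o(1)$ of these pairs. With high probability:

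- $K/2$ independent draws from *any* density meet a fraction at most $1-1/e+o(1)$, by Jensen's inequality and bounded differences;
- independent selection with the marginals of $J_0$, which are at most $1/2$, meets a fraction at most $3/4+o(1)$.

Both schemes fail, and $o(K)$ further rows do not change this.

## 6 Discussion

At proportional sparsity, $\sum_i\psi(p_i)$ is the smallest number of rows, up to $o(K)$, that works for all unitary matrices of small total coherence. Theorem 3 does not exclude better designs for special matrices, or better decoders.

Theorem 1 leaves three cases open. Its error term is additive, so it does not replace (2) for very sparse signals. It requires $p_i\le1-\varepsilon$, because the last step of the proof thins a slightly larger support. Finally, it treats isolated rows rather than blocks.

## Appendix A. Proof of Theorem 1

For a pattern $s$ and weights $\omega\ge0$ let

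$$\mathcal C_\omega(s)=\{v:\ v_i=\omega_is_i\text{ if }s_i\ne0,\quad |v_i|\le\omega_i\text{ if }s_i=0\}.$$

The signal solves (1) if and only if $V_J$ meets $\mathcal C_\omega(s)$. By the triangle inequality, recovery depends only on $s$ and is preserved when entries of $s$ are set to zero.

An event increasing in $I$ is at most twice as likely in the rejective model as in the independent model [24]. Passing to complements of supports gives the same for decreasing events. We therefore work with independent supports.

We realise all patterns on one probability space. Let $\xi$ be standard Gaussian in $\mathbb F^K\cong\mathbb R^{dK}$, define $r(p)$ by $\mathbb P(|Z|>r(p))=p$, and set

$$s(p)_i=\frac{\xi_i}{|\xi_i|}\,\mathbf 1\{|\xi_i|>r(p_i)\}.$$

Throughout the appendices $\hat p\in[\delta,1-\delta]^K$ and

$$q=\psi(\hat p),\qquad\lambda=\lambda(\hat p),\qquad w=\frac q{1-q},\qquad b=q(1-q).$$

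These vectors are bounded above and away from zero in terms of $\delta$. Constants $c,C>0$ never depend on $K$.

A possibly random matrix $M$ of size $O(K)$ is *bounded* if $\|M\|\le C$ surely. It is *flat* if in addition $\mathbb E\|M\|_4^4=o(K)$. Since $\|M\|_4^4\le\|M\|^2\|M\|_F^2$, a bounded matrix has $\|M\|_4^4=O(K)$, and it is flat if $\|M\|_F^2=o(K)$.

For a subspace $V$, let $P_V$ be the orthogonal projector onto the rescaled space $D_w^{1/2}V$. We call $V$ *balanced* if $P_V-D_q$ is flat. Enlarging or shrinking $V$ by $o(K)$ dimensions preserves this property, since it changes $P_V$ by a projector of rank $o(K)$.

### A.1 Determinantal samples are balanced

The identity $\mathbb EP_{V_{J_0}}=D_q$ is known, see [8]. We bound the fluctuations by stochastic localisation, in the form of [12].

**Lemma 4.** For every $T\ge1$,

$$\mathbb E\|P_{V_{J_0}}-D_q\|_4^4\le C\big(K/T+T^2e^{2T}\Lambda\big).$$

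*Proof.* Observe $y_k(t)=t(\mathbf 1_{k\in J_0}-\frac12)+B_k(t)$, where $B$ is an independent standard Brownian motion. As functions of $y$, define

$$G=D_{e^{y/2}}A_0D_w^{1/2},\quad X=G(\mathbb I+G^*G)^{-1},\quad H=GX^*,\quad Q=\mathbb I-(\mathbb I+G^*G)^{-1}.$$

Then $0\preceq H,Q\preceq\mathbb I$, $X^*X=Q-Q^2$ and $XX^*=H-H^2$. Initially $Q_0=D_q$ and $X_0=A_0D_b^{1/2}$.

By (5), the conditional probability of $J_0=J$ at time $t$ is proportional to $\det((GG^*)_{J,J})$. Hence $k\in J_0$ has conditional probability $H_{kk}$. By the innovations theorem,

$$dy_k=(H_{kk}-\tfrac12)\,dt+d\tilde B_k$$

for a standard Brownian motion $\tilde B$ in the filtration of $y$.

Let $E_k$ be the $k$-th coordinate projector. From $\partial_kG=\frac12E_kG$ we obtain

$$\partial_kQ=X^*E_kX,\qquad\partial_kX=(\tfrac12\mathbb I-H)E_kX,\qquad\partial_kH=\tfrac12(E_kH+HE_k)-HE_kH,$$

$$\partial_k^2Q=(1-2H_{kk})\partial_kQ,\qquad\partial_k^2X=(1-2H_{kk})\partial_kX-\tfrac14E_kX .$$

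Itô's formula gives

$$dQ=\sum_kX^*E_kX\,d\tilde B_k,\qquad dX=-\tfrac18X\,dt+\sum_k(\tfrac12\mathbb I-H)E_kX\,d\tilde B_k .$$

The symmetric matrix $M_{lk}=|(\frac12\mathbb I-H)_{lk}|^2$ has row sums at most $1/4$. The drift of $\|X\|_4^4$ is therefore at most

$$6\sum_{i,k,l}M_{lk}|X_{li}|^2|X_{ki}|^2\le\tfrac32\|X\|_4^4 .$$

Since $\|A_0\|_4^4\le\Lambda$, Gronwall's inequality yields $\mathbb E\|X_t\|_4^4\le e^{2t}\Lambda$.

The matrix $X^\circ=(|X_{ki}|^2)$ has row and column sums at most one, so $\|X^\circ\|\le1$. The entry $Q_{ij}$ has quadratic variation rate $(X^{\circ\top}X^\circ)_{ij}$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give

$$\mathbb E\|Q_T-D_q\|_4^4\le CT\int_0^T\mathbb E\|X_t^{\circ\top}X_t^\circ\|_F^2\,dt\le CT^2e^{2T}\Lambda .$$

As $t\to\infty$, $e^{y_k}$ tends to infinity on $J_0$ and to zero elsewhere. Thus the bounded martingale $Q_t$ converges to the projector $P_{V_{J_0}}$, and

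$$\mathbb E\|P_{V_{J_0}}-Q_T\|_F^2=\mathbb E\operatorname{tr}(Q_T-Q_T^2)=\mathbb E\operatorname{tr}(H_T-H_T^2)\le\sum_k\mathbb E\big[(H_T)_{kk}-(H_T)_{kk}^2\big].$$

The $k$-th summand is the least mean square error for estimating $\mathbf 1_{k\in J_0}$ at time $T$. The estimator $y_k(T)/T+\frac12$ has error $1/T$, so the sum is at most $K/T$. As $\|P_{V_{J_0}}-Q_T\|\le1$, the lemma follows. ∎

### A.2 A Gaussian limit for flat matrices

We use a divergence-free iteration as in [11, 16, 22]. We analyse it by Stein's method and Poincaré inequalities, in the spirit of [5].

In this subsection matrices are real, $M_{ij}$ is the block belonging to sites $i,j$, and $|M_{ij}|$ is its Frobenius norm. Let $\xi^\rho=\rho\xi+\sqrt{1-\rho^2}\,\tilde\xi$, where $\tilde\xi$ is an independent copy of $\xi$. We use the standard Gaussian relations

$$\operatorname{Cov}(g,h)=\int_0^1\mathbb E\langle\nabla g(\xi^\rho),\nabla h(\xi)\rangle\,d\rho,\qquad\mathbb E|g-\mathbb Eg|^j\le C\,\mathbb E\|\nabla g\|_2^j\quad(j=2,4). \tag{6}$$

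A *multiplier* is a smooth, bounded, block diagonal matrix $F(\xi)$ with $\|F(\xi)-F(\xi')\|_F\le C\|\xi-\xi'\|_2$. It is *centred* if $\|\mathbb EF\|_F^2=o(K)$. A *word* is a product $N_0F_1N_1\cdots F_nN_n$ of fixed length, with deterministic flat $N_j$ and centred multipliers $F_j$.

**Lemma 5.**

(a) Let $W$ be a product of a fixed number of multipliers and deterministic bounded matrices. Suppose that for each multiplier factor $F$, writing $W=LFR$, one of $L,R$ is flat. Then $W-\mathbb EW$ is flat.

(b) Every word is flat.

*Proof.* (a) Put $L^\circ=(|L_{ij}|^2)$, and likewise $R^\circ$. Both have bounded row and column sums, hence bounded operator norm. The product rule and Cauchy–Schwarz give

$$\|\nabla W_{ij}\|^2\le C\sum_F(L^\circ R^\circ)_{ij}.$$

By (6), $\mathbb E\|W-\mathbb EW\|_4^4\le C\sum_F\mathbb E\|L^\circ R^\circ\|_F^2=o(K)$.

(b) We use induction on $n$, the case $n=0$ being trivial. Write $W=N_0F_1W'$. By (a) it suffices to prove $\|\mathbb E[F_1W']\|_F^2=o(K)$. This bound holds for $\mathbb EF_1\,\mathbb EW'$, because $F_1$ is centred.

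For $j\ge2$ write $W'=L_jF_jR_j$. By (6),

$$\mathbb E[F_1W']-\mathbb EF_1\,\mathbb EW'=\sum_{j\ge2}\int_0^1\mathbb E[\Gamma_jR_j]\,d\rho,\qquad\Gamma_j=\sum_{a=1}^{dK}\partial_aF_1(\xi^\rho)\,L_j\,\partial_aF_j(\xi).$$

Regard a multiplier as the vector of its block entries, and let $\mathrm D$ denote the Jacobian. The matrix $\Theta=\mathrm DF_1(\xi^\rho)\,\mathrm DF_j(\xi)^\top$ is bounded, and $|(\Gamma_j)_{il}|\le C|\Theta_{il}|\,|(L_j)_{il}|$. Hence

$$\|\Gamma_j\|_F^2\le C\|\Theta\|_4^2\|L_j\|_4^2\le C\sqrt K\,\|L_j\|_4^2 .$$

This has expectation $o(K)$, since $L_j$ is a shorter word. ∎

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{2d}$, and let

$$U_\rho g(\zeta)=\int g\big(\rho\zeta+\sqrt{1-\rho^2}\,\zeta'\big)\,d\gamma(\zeta').$$

Consider a family $\Phi(\zeta;\vartheta)$, with $\vartheta$ in a fixed compact set. It is *admissible* if it has polynomial growth in $\zeta$, uniformly in $\vartheta$, and for each $\vartheta$ is jointly continuous at $(\zeta,\vartheta)$ for almost every $\zeta$. Such a family is compact in $L^2(\gamma)$. Hence truncation at a high level, and $U_\rho$ with $\rho$ near one, approximate it uniformly in $L^2(\gamma)$.

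**Lemma 6.** Let $N$ be deterministic, with $N$ and $NN^\top-\mathbb I$ flat. Let $f_i(z,\xi)\in\mathbb R^d$ be odd functions from an admissible family, with uniformly bounded derivatives of each positive order, such that

$$\gamma(f_if_i^\top)=\mathbb I,\qquad\gamma(\partial_zf_i)=0 .$$

Define $u^0=\xi$, $z^t=Nu^{t-1}$ and $u_i^t=f_i(z_i^t,\xi_i)$. For fixed $t\ge1$, functions $\Phi_i$ from an admissible family, and $\|\alpha\|_2=O(\sqrt K)$,

$$\mathbb E\Big|\sum_i\alpha_i\big(\Phi_i(z_i^t,\xi_i)-\gamma(\Phi_i)\big)\Big|=o(K). \tag{7}$$

*Proof.* Each iterate is an odd, $O(1)$-Lipschitz function of $\xi$. It therefore has mean zero, bounded covariance, and coordinates with bounded moments of every order.

For two such vectors $y,z$, define the bounded matrix

$$\tau(y,z)=\int_0^1\mathbb E_{\tilde\xi}\big[\mathrm Dy(\xi^\rho)\big]\,\mathrm Dz(\xi)^\top d\rho .$$

By (6), $\mathbb E\tau(y,z)=\operatorname{Cov}(y,z)$ and, for smooth $g$,

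$$\mathbb E[y\,g(z)]=\mathbb E[\tau(y,z)\nabla g(z)]. \tag{8}$$

Let $F_t$ and $G_t$ be the multipliers with blocks $\partial_zf_i(z^t_i,\xi_i)$ and $\partial_\xi f_i(z^t_i,\xi_i)$. Then

$$\mathrm Du^t=G_t+F_tN\,\mathrm Du^{t-1}.$$

Suppose that $F_1,\dots,F_t$ are centred. Let $y$ and $z$ each be a deterministic flat matrix times one of $u^0,\dots,u^t$. Their Jacobians are sums of terms of the form word times multiplier. In each term of $\mathrm Dy(\xi^\rho)\mathrm Dz(\xi)^\top$, every multiplier thus has a word on its left or a transposed word on its right. Apply Lemma 5 to the Gaussian vector $(\xi,\tilde\xi)$, noting that the bounds are uniform in $\rho$. Jensen's inequality then shows that

$$\tau(y,z)-\operatorname{Cov}(y,z),\quad\tau(y,\xi),\quad\tau(\xi,y)\quad\text{are flat}. \tag{9}$$

We prove by induction that $F_1,\dots,F_t$ are centred and $\|\operatorname{Cov}(u^t)-\mathbb I\|_F^2=o(K)$. This is clear for $t=0$. Assume it for $t-1$.

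*Single sites.* The matrix $\operatorname{Cov}(z^t)-\mathbb I$ is flat. Put $\zeta_i=(z_i^t,\xi_i)$ and $\tau=\tau(\zeta,\zeta)$. By (9), $\tau-\mathbb I$ is flat. In particular $\theta_i^2=\mathbb E|\tau_{ii}-\mathbb I|^2$ satisfies $\sum_i\theta_i^2=o(K)$.

For $g$ with bounded derivatives of positive order, let $k=\int_0^1(U_\rho g-\gamma(g))\,d\rho/\rho$. It solves $\zeta\cdot\nabla k-\Delta k=g-\gamma(g)$ and has bounded gradient and Hessian. By (8), for smooth Lipschitz $h$,

$$\mathbb E\big[(g(\zeta_i)-\gamma(g))h(\zeta_j)\big]=\mathbb E\big[\langle\tau_{ii}-\mathbb I,\nabla^2k(\zeta_i)\rangle h(\zeta_j)\big]+\mathbb E\big[\nabla k(\zeta_i)^\top\tau_{ij}\nabla h(\zeta_j)\big]. \tag{10}$$

Taking $h=1$ gives $|\mathbb Eg(\zeta_i)-\gamma(g)|\le C\theta_i$. Applied to the entries of $\partial_zf_i$, this shows that $F_t$ is centred.

It also shows that $\zeta_i$ converges in law to $\gamma$ along every sequence of sites with $\theta_i\to0$. Compactness of the parameter set, the continuous mapping theorem and the moment bounds give, for admissible families,

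$$\sum_i|\mathbb E\Phi_i(\zeta_i)-\gamma(\Phi_i)|^2=o(K). \tag{11}$$

*The covariance error is flat.* Let $\Sigma=\operatorname{Cov}(u^t)$ and $N'=\Sigma-\mathbb I$. The diagonal blocks of $N'$ are controlled by (11). For $i\ne j$, take $g$ and $h$ in (10) to be coordinates of $f_i$ and $f_j$. The second term is at most $C\,\mathbb E|\tau_{ij}|$. The first is a coordinate of $\mathbb E[Y_iu_j^t]$, where $Y_i$ does not depend on $j$, and

$$\sum_j|\mathbb E[Y_iu_j^t]|^2\le\|\Sigma\|\,\mathbb EY_i^2\le C\theta_i^2 .$$

Hence $N'$ is flat.

*The covariance error is small.* We may now apply (9) to $y=N'u^t$. By (8),

$$\operatorname{tr}(N'\Sigma)=\mathbb E\langle y,u^t\rangle=\mathbb E\langle\tau(y,z^t),F_t\rangle+\mathbb E\langle\tau(y,\xi),G_t\rangle .$$

Pairing a flat matrix with a bounded block diagonal matrix gives $o(K)$, by Hölder's inequality. The remaining term is $\langle\operatorname{Cov}(y,z^t),\mathbb EF_t\rangle$, which is $o(K)$ because $F_t$ is centred. Therefore

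$$\|N'\|_F^2=\operatorname{tr}(N'\Sigma)-\operatorname{tr}N'=o(K),$$

which closes the induction.

For uniformly Lipschitz $\Phi_i$, the sum in (7) has mean $o(K)$ by (11) and variance $O(K)$ by (6). For general $\Phi_i$, truncate and apply $U_\rho$. Then use (11) for the squared approximation errors, together with Cauchy–Schwarz. ∎

### A.3 The threshold of a balanced subspace

**Proposition 7.** Let $V$ be deterministic and balanced.

(a) $\mathbb E\operatorname{dist}\big(V,\mathcal C_\lambda(s(\hat p))\big)^2=o(K)$.

(b) Let $p\ge\hat p+\delta$, and let $\omega\ge0$ be non-zero with $\sqrt K\|\omega\|_2\le C\|\omega\|_1$. Then $V$ meets $\mathcal C_\omega(s(p))$ with probability $o(1)$.

*Proof.* Write $P=P_V$, $M=P-D_q$ and $N=D_b^{-1/2}M$. From $P^2=P$ we get

$$M^2=D_b+M-D_qM-MD_q .$$

Thus $N$ and $NN^*-\mathbb I$ are flat.

Let $\phi_i(z,\xi_i)$ be the point nearest to $z$ in the $i$-th factor of $\mathcal C_\lambda(s(\hat p))$, and put

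$$h_i=z-\phi_i,\qquad f_i=(q_iz-h_i)/\sqrt{b_i}.$$

Equation (3) says $\gamma(|h_i|^2)=dq_i$, and (4) says $\gamma(\phi_i\cdot h_i)=0$. Hence $\gamma(z\cdot h_i)=dq_i$, which gives $\gamma(z\cdot f_i)=0$ and $\gamma(|f_i|^2)=d$. The function $f_i$ commutes with orthogonal maps of $\mathbb R^d$ applied to both arguments. It is therefore odd, with $\gamma(f_iz^\top)=0$ and $\gamma(f_if_i^\top)=\mathbb I$.

Fix $\eta>0$. Let $\tilde f_i$ be $U_\rho f_i$, rescaled so that $\gamma(|\tilde f_i|^2)=d$. Choose $\rho<1$, independent of $K$, such that $\gamma(|\tilde f_i-f_i|^2)\le\eta^2$ for all $i$. Each $f_i$ is linear plus bounded, so $\tilde f_i$ has bounded derivatives of every positive order. Smoothing preserves the symmetry and the orthogonality to $z$, so Gaussian integration by parts gives $\gamma(\partial_z\tilde f_i)=0$.

Run the iteration of Lemma 6 with the $\tilde f_i$. Let $\phi^t,h^t,f^t$ be the vectors of values of $\phi_i,h_i,f_i$ at $(z_i^t,\xi_i)$, and let $e^t=u^t-f^t$. By (7),

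$$\mathbb E\|e^t\|_2^2\le(\eta^2+o(1))K,\qquad\mathbb E\|z^t\|_2^2=(d+o(1))K .$$

Substituting the definitions into $Pu^t=D_qu^t+D_b^{1/2}z^{t+1}$ yields

$$Pu^t=D_w^{1/2}\phi^t+D_b^{1/2}(z^{t+1}-z^t)+D_qe^t,$$

$$(\mathbb I-P)u^t=-D_w^{-1/2}h^t-D_b^{1/2}(z^{t+1}-z^t)+D_{1-q}e^t .$$

The left sides lie in $D_w^{1/2}V$ and $D_w^{-1/2}V^\perp$ respectively. Average over $t=1,\dots,n$. The differences telescope, so the averages $\bar\phi$ and $\bar h$ satisfy

$$\mathbb E\operatorname{dist}(\bar\phi,V)^2+\mathbb E\operatorname{dist}(\bar h,V^\perp)^2\le C(\eta+1/n)^2K+o(K), \tag{12}$$

where $C$ depends only on $\delta$. By convexity $\bar\phi\in\mathcal C_\lambda(s(\hat p))$. Since $\eta$ and $n$ are arbitrary, (a) follows.

For (b), normalise $\|\omega\|_1=K$. Let $\Phi_i=s(p)_i\cdot h_i$ if $s(p)_i\ne0$, and $\Phi_i=|h_i|$ otherwise. By (4),

$$\gamma(\Phi_i)=-(p_i-\hat p_i)\,\mathbb E(|Z|-\lambda_i)_+\le-c .$$

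If some $v$ lies in $V\cap\mathcal C_\omega(s(p))$, then

$$-\|\omega\|_2\operatorname{dist}(\bar h,V^\perp)\le\operatorname{Re}\langle v,\bar h\rangle\le\frac1n\sum_{t=1}^n\sum_i\omega_i\Phi_i(z_i^t,\xi_i).$$

By (7), the right side is at most $-cK/2$ with probability $1-o(1)$. This forces $\operatorname{dist}(\bar h,V^\perp)\ge c'\sqrt K$, with $c'$ independent of $\eta$ and $n$. By (12), that event has probability at most $C(\eta+1/n)^2+o(1)$. ∎

### A.4 From approximate to exact certificates

From now on in this appendix $\omega=\lambda$. Define the defect

$$\Delta(J,p)=K^{-1}\,\mathbb E\operatorname{dist}\big(V_J,\mathcal C_\omega(s(p))\big)^2 .$$

The next lemma turns a polynomially small defect into an exponentially small one. Its second step is a round of Gross's golfing scheme [7], combined with Gaussian concentration and clipping as in [6]. Its third step runs a golfing scheme in the randomness of the support.

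**Lemma 8.** Let $n\ge n_0(\delta)$ be an integer and $p\in[\delta/2,1-\delta]^K$. Suppose that $\Delta(J,p)\le n^{-16}$ and $\Lambda\le Kn^{-51}$. Then there are a set $J'\supseteq J$ with $|J'\setminus J|\le5K/n$ and a measurable choice $\bar v(s)\in\mathcal C_\omega(s)$ such that, for $s=s(p-2/n)$,

$$|\bar v_j|\le\omega_j-n^{-2}\ \text{ whenever }s_j=0,\qquad\mathbb E\operatorname{dist}(\bar v,V_{J'})^2\le e^{-n}K .$$

*Proof.* Constants here depend only on $\delta$. A random vector or matrix is *negligible* if its expected squared Frobenius norm is at most $Ke^{-cn^2}$. To *clip* a vector at $a$ is to project each coordinate onto the disc of radius $a$.

*Step 1: a Lipschitz residual.* Let $\chi_i$ have the direction of $\xi_i$. Its modulus is zero for $|\xi_i|\le r(p_i)$, one for $|\xi_i|\ge r(p_i-1/n)$, and linear in $|\xi_i|$ in between. The density of $|Z|$ is at most one, so $\chi_i$ is $Cn$-Lipschitz.

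Let $\tilde{\mathcal C}(\xi)$ be the product of the discs with centres $\omega_i\chi_i$ and radii $\omega_i(1-|\chi_i|)$. Then

$$\mathcal C_\omega(s(p))\subseteq\tilde{\mathcal C}(\xi)\subseteq\mathcal C_\omega(s(p-1/n)).$$

The projection $\Pi_\xi v$ of $v$ onto $\tilde{\mathcal C}(\xi)$ is $1$-Lipschitz in $v$ and $Cn$-Lipschitz in $\xi$.

Let $v(\xi)$ minimise $\|v-\Pi_\xi v\|_2^2+n^{-16}\|v\|_2^2$ over $V_J$. By strong convexity, $v$ is $Cn^{17}$-Lipschitz. Put $v^0=\Pi_\xi v$ and $e=v-v^0$, so $e$ is also $Cn^{17}$-Lipschitz. A point of $V_J$ nearest to $\mathcal C_\omega(s(p))$ has norm at most $\|\omega\|_2$. Comparing with it gives $\mathbb E\|e\|_2^2\le Cn^{-16}K$.

*Step 2: adding rows.* Form $J_1$ by adding to $J$ all rows with $\|a_k\|_\infty>n^{-25}$ or $\mathbb E|a_ke|^2>n^{-14}$. There are at most $2K/n$ of them. Let $\beta_k$ be independent Bernoulli variables of mean $1/n$, and set $J'=J_1\cup\{k:\beta_k=1\}$. Since $\sum_ka_k^*a_k=\mathbb I$,

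$$v^0+e'\in V_{J'},\qquad e'=\sum_{k\notin J_1}(1-n\beta_k)\,a_k^*(a_ke).$$

The variable $Y_j=\big(\sum_{k\notin J_1}|a_{kj}|^2|a_ke|^2\big)^{1/2}$ has mean at most $n^{-7}$ and is $Cn^{-8}$-Lipschitz in $\xi$. Gaussian concentration gives $\mathbb P(Y_j>2n^{-7})\le e^{-cn^2}$.

Given $\xi$, Hoeffding's inequality shows that $e_j'$ is subgaussian at scale $nY_j$. Hence $\mathbb P(|e_j'|>n^{-5})\le Ce^{-cn^2}$ and $\mathbb E|e_j'|^4\le C$. Let $\tilde e$ be $e'$ clipped at $n^{-5}$, let $g=v^0+\tilde e$, and let $P^\perp$ be the orthogonal projector onto $V_{J'}^\perp$. By Cauchy–Schwarz, $e'-\tilde e$ is negligible, and hence so is $P^\perp g$.

*Step 3: thinning the support.* Let $s'=s(p-1/n)$ have support $I'$. Define the $K\times|I'|$ matrix

$$B=\mathbb E\big[g\,(s'_{I'})^*\,\big|\,\beta,I'\big]\,D_{\omega_{I'}}^{-1}.$$

Given $(\beta,I')$, the variables $s'_i$, $i\in I'$, are orthonormal in $L^2$. Also $g_i=\omega_is_i'+\tilde e_i$ on $I'$. Bessel's inequality, applied to each row, shows that

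- every row of $B$ has norm at most $C$;
- $B_{I',:}=\mathbb I+E$, where every row of $E$ has norm at most $Cn^{-5}$;
- $P^\perp B$ is negligible.

Define $\kappa_i$ by $(1-\kappa_i)^n=(p_i-2/n)/(p_i-1/n)$, so that $\kappa_i\ge n^{-2}$. In each of $n$ independent rounds, mark every $i\in I'$ independently with probability $\kappa_i$. Let $I$ be the set of indices never marked. The restriction $s$ of $s'$ to $I$ has the law of $s(p-2/n)$.

Let $R_t$ be diagonal with entries $1-\kappa_i^{-1}\mathbf 1\{i\text{ is marked in round }t\}$. These entries are independent and centred, have range at most $n^2$, and equal one on $I$. Set $y^0=\tilde e_{I'}$, let $y^t$ be $-ER_ty^{t-1}$ clipped at $n^{-5}e^{-t}$, and put

$$g'=g-\sum_{t=1}^nBR_ty^{t-1}.$$

Since $R_t$ is independent of the earlier rounds,

$$\mathbb E\|P^\perp BR_ty^{t-1}\|_2^2\le n^{-6}\,\mathbb E\|P^\perp B\|_F^2 .$$

Thus $P^\perp g'$ is negligible.

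Given everything before round $t$, the coordinates of $ER_ty^{t-1}$ and $BR_ty^{t-1}$ are subgaussian at scales $Cn^{-8}e^{-t}$ and $Cn^{-3}e^{-t}$. Clipping them at $n^{-5}e^{-t}$ and $n^{-2}e^{-t}$ respectively changes them negligibly. Up to negligible vectors, we conclude the following.

- On $I$ we have $BR_ty^{t-1}=y^{t-1}-y^t$, so $g'_i=\omega_is_i+y_i^n$.
- Off $I$ we have $|g_j'-v_j^0|\le n^{-5}+n^{-2}\sum_{t\ge1}e^{-t}\le n^{-2}$.

As $\|y^n\|_\infty\le n^{-5}e^{-n}$, there is therefore a random vector $v'$ with

$$v_i'=\omega_is_i\ \text{ on }I,\qquad|v_j'-v_j^0|\le n^{-2}\ \text{ off }I,\qquad\mathbb E\|P^\perp v'\|_2^2\le e^{-2n}K .$$

*Step 4: the margin.* Let $\bar v=\mathbb E[v'\mid\beta,s]$. An index $j\notin I$ belongs to $I'$ with conditional probability at least $1/n$. On that event $v_j^0=\omega_js'_j$ has conditional mean zero, and otherwise $|v_j^0|\le\omega_j$. Hence

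$$|\bar v_j|\le\omega_j(1-1/n)+n^{-2}\le\omega_j-n^{-2}.$$

Jensen's inequality gives $\mathbb E\|P^\perp\bar v\|_2^2\le e^{-2n}K$. By Markov's inequality we can fix $\beta$ with $\sum_k\beta_k\le3K/n$ and $\mathbb E[\|P^\perp\bar v\|_2^2\mid\beta]\le e^{-n}K$. ∎

### A.5 Conclusion

*Proof of Theorem 1.* Take $\hat p=p+\delta$. Apply Lemma 4 with $T\to\infty$ slowly, followed by Markov's inequality. With probability $1-o(1)$, the space $V_{J_0}$ is balanced. Also $|J_0|=\sum_iq_i+o(K)$, since $|J_0|$ is a sum of independent Bernoulli variables. Fix such a set. Proposition 7(a) gives $\Delta(J_0,\hat p)=o(1)$.

Choose integers $n_1\to\infty$ with $n_1\le30\log K$ and $\Delta(J_0,\hat p)\le n_1^{-16}$. Apply Lemma 8 successively with $n=n_1,2n_1,4n_1,\dots$, ending with the first $n\ge30\log K$. This is allowed for large $K$, because $e^{-n}\le(2n)^{-16}$ and $\Lambda\le K(60\log K)^{-51}$. In total we add at most $10K/n_1=o(K)$ rows and lower the probabilities by at most $4/n_1\le\delta/2$.

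We obtain a set $J$ and probabilities $p'\ge p$. By monotonicity it suffices to recover the pattern $s=s(p')$, with support $I$. Let $P^\perp$ project onto $\ker A$. The last application of the lemma gives $\bar v(s)$ with $\mathbb E\|P^\perp\bar v\|_2^2\le K^{-29}$. Put

$$\bar B=\mathbb E[\bar v\,s_I^*\mid I]\,D_{\omega_I}^{-1}.$$

Then $\bar B_{I,:}=\mathbb I$. By Bessel's inequality, the rows of $\bar B$ have norm at most $C$, and $\mathbb E\|P^\perp\bar B\|_F^2\le CK^{-29}$. With probability at least $1-K^{-20}$, both $\|P^\perp\bar v\|_2$ and $\|P^\perp\bar B\|_F$ are at most $1/K$.

On this event let $0\ne h\in\ker A$. From $\|\bar B^*h\|_2\le\|h\|_2/K$ we get

$$\|h_I\|_2\le C\|h_{I^c}\|_1+\|h\|_2/K,$$

and hence $\|h\|_2\le C\|h_{I^c}\|_1$. Consequently

$$\sum_i\omega_i\big(|x_i+h_i|-|x_i|\big)\ge\operatorname{Re}\langle\bar v,h\rangle+n^{-2}\|h_{I^c}\|_1\ge\big(n^{-2}-C/K\big)\|h_{I^c}\|_1>0,$$

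because $n\le60\log K$. So $x$ is the unique solution of (1). In either signal model the failure probability is at most $2K^{-20}$. ∎

## Appendix B. Proof of Theorem 3

Choose $\delta\le\varepsilon/2$ so that $\hat p=p-\delta$ satisfies $\psi(\hat p)\ge\psi(p)-\varepsilon/2$, and let $m=\lfloor\sum_iq_i\rfloor$. Adding rows preserves recovery, so it suffices to treat $|J|=m$. Note that $m\le(1-c)K$. The following three properties hold with probability $1-o(1)$.

*The total coherence is small.* Concentration on the sphere and a union bound give $\max_{k,i}|a_{ki}|^2=O(\log K/K)$. Hence $\Lambda=O(\log K)$.

*Every $V_J$ with $|J|=m$ is balanced.* The function $g_J(A_0)=\|P_{V_J}-D_q\|_4$ is $C$-Lipschitz in the Frobenius norm, since $D_w$ is well conditioned. Its mean depends only on $|J|$. Concentration on $SO(K)$ and $U(K)$ [17] gives

$$\mathbb P(|g_J-\mathbb Eg_J|>t)\le2e^{-cKt^2}.$$

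This covers $O(K)$ as well, since changing the sign of a row does not change $g_J$. Taking $t=K^{1/8}$ allows a union bound over all $2^K$ sets. Thus any two values $g_J$ with $|J|=m$ differ by at most $2K^{1/8}$.

Lemma 4 supplies one balanced set of $m+o(K)$ rows, and hence one of exactly $m$ rows. Therefore $g_J=o(K^{1/4})$ for all $J$ of that size.

*Every $v\in V_J$ satisfies $\|v\|_1\ge c\sqrt K\|v\|_2$.* This is Szarek's volume argument [25]. For $u$ uniform on the unit sphere, $\mathbb E\|u\|_1^{-dK}$ is the ratio of the volumes of the $\ell_1$ and $\ell_2$ unit balls, which is at most $(C/\sqrt K)^{dK}$. Hence $\mathbb P(\|u\|_1\le a\sqrt K)\le(Ca)^{dK}$.

Apply this to the images under $A_0^*$ of an $a/2$-net of the unit sphere of each $\mathbb F^J$. The total failure probability is at most $2^K(5/a)^{dm}(Ca)^{dK}$, which tends to zero for a small constant $a$. The property follows with $c=a/2$.

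Now fix $A_0$ with these properties, a set $J$ of size $m$, and positive weights. Label the coordinates so that $\omega_1\ge\omega_2\ge\cdots$. Let $T$ consist of the first $\lceil\sqrt K\rceil$ indices, and let $\omega'$ be $\omega$ with these entries set to zero.

If $x$ is recovered, there is $v\in V_J\cap\mathcal C_\omega(s)$. It satisfies

$$c\sqrt K\|v\|_2\le\|v\|_1\le|T|^{1/2}\|v\|_2+\|\omega'\|_1 .$$

Since $\|\omega_I\|_2\le\|v\|_2$, this implies $\sqrt K\|\omega_I\|_2\le C\|\omega'\|_1$.

By Hoeffding's inequality and a union bound, with probability $1-o(1)$ we have $|I\cap\{1,\dots,j\}|\ge\varepsilon j/2$ for all $j\ge|T|$. Summation by parts then gives $\|\omega_I\|_2^2\ge(\varepsilon/2)\|\omega'\|_2^2$. So recovery has probability $o(1)$ unless

$$\sqrt K\|\omega'\|_2\le C\|\omega'\|_1 .$$

In this remaining case, setting $v_T$ to zero produces a point of $(V_J+\mathbb F^T)\cap\mathcal C_{\omega'}(s)$. The space $V_J+\mathbb F^T$ is balanced, so by Proposition 7(b) such a point exists with probability $o(1)$. The sequences $J$ and $\omega$ were arbitrary, which proves the theorem. ∎

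## References

1. B. Adcock, A. Hansen, C. Poon, B. Roman. Breaking the coherence barrier: a new theory for compressed sensing. *Forum Math. Sigma*, 2017.
2. D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Inf. Inference*, 2014.
3. C. Boyer, J. Bigot, P. Weiss. Compressed sensing with structured sparsity and structured acquisition. *Appl. Comput. Harmon. Anal.*, 2019.
4. E. Candès, Y. Plan. A probabilistic and RIPless theory of compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
5. S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.
6. Z. Chen, Y. Zhang, Y. Ji, Z. Dong, W. Liu. A linear sparsity guarantee on random supports for subsampled unitary matrices. arXiv:2612.01557.
7. D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inf. Theory*, 2011.
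8. M. Dereziński, M. Mahoney. Determinantal point processes in randomized numerical linear algebra. *Notices AMS*, 2021.
9. M. Díaz, M. Junca, F. Rincón, M. Velasco. Compressed sensing of data with a known distribution. arXiv:1603.05533.
10. D. Donoho, J. Tanner. Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.*, 2009.
11. R. Dudeja, S. Sen, Y. Lu. Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.
12. A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. *IEEE Trans. Inf. Theory*, 2022.
13. J. Hough, M. Krishnapur, Y. Peres, B. Virág. Determinantal processes and independence. *Probab. Surv.*, 2006.
14. M. Khajehnejad, W. Xu, A. Avestimehr, B. Hassibi. Analyzing weighted $\ell_1$ minimization for sparse recovery with nonuniform sparse models. *IEEE Trans. Signal Process.*, 2011.
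15. F. Krahmer, R. Ward. Stable and robust sampling strategies for compressive imaging. arXiv:1210.2380.
16. J. Ma, L. Ping. Orthogonal AMP. *IEEE Access*, 2017.
17. E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.
18. C. Millard, A. Hess, B. Mailhé, J. Tanner. Approximate message passing with a colored aliasing model for variable density Fourier sampled images. *IEEE Open J. Signal Process.*, 2020.
19. S. Misra, P. Parrilo. Weighted $\ell_1$-minimization for generalized non-uniform sparse model. arXiv:1301.1327.
20. H. Monajemi, S. Jafarpour, M. Gavish, Stat 330/CME 362 Collaboration, D. Donoho. Deterministic matrices matching the compressed sensing phase transitions of Gaussian random matrices. *PNAS*, 2013.
21. G. Puy, P. Vandergheynst, Y. Wiaux. On variable density compressive sampling. *IEEE Signal Process. Lett.*, 2011.
22. S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
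23. S. Ruetz. Adapted variable density subsampling for compressed sensing. arXiv:2206.13796.
24. S. Ruetz, K. Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. *SIAM J. Matrix Anal. Appl.*, 2021.
25. S. Szarek. On Kashin's almost Euclidean orthogonal decomposition of $\ell_1^n$. *Bull. Acad. Polon. Sci.*, 1978.
26. A projection criterion for Gaussian phase transitions in basis pursuit. Preprint, arXiv:2612.44452.
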